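# A short existence proof for lower semicontinuous quasiequilibrium problems on compact convex sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the existence theorem of Castellani and Giuli for quasiequilibrium problems on a nonempty compact convex subset of a Banach space. The constraint map is lower semicontinuous, its fixed point set is closed, and its values are nonempty convex sets containing the inside points of their closures. Over the fixed point set, the bifunction is nonnegative on the diagonal, and the set where it is negative is relatively open and convex in the second variable. The proof applies Schauder's theorem once, to an explicit map on a product of balls, and uses no selection theorem.

*Keywords:* Quasiequilibrium problem; Inside point; Schauder's fixed point theorem; Generalized Nash equilibrium problem

## 1. Introduction

Ky Fan's minimax inequality [8], studied by Blum and Oettli [1] under the name of equilibrium problem, has a natural variant in which the feasible set moves with the unknown. For a set $C$, a set-valued map $K:C\rightrightarrows C$ and a function $f:C\times C\to\mathbb R$, the *quasiequilibrium problem* (QEP) asks for a point $x\in C$ with

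$$x\in K(x)\qquad\text{and}\qquad f(x,y)\ge 0,\quad\forall y\in K(x).$$

Quasivariational inequalities and generalized Nash games can be written in this form.

The early existence theorem of Mosco [11] needs $K$ to be both upper and lower semicontinuous. Cubiotti [6] showed that, in finite dimension, upper semicontinuity can be traded for closedness of the fixed point set of $K$. Cubiotti and Yao [7] treated generalized games in normed spaces, under Hausdorff lower semicontinuity and an interiority condition. Castellani and Giuli [2, Theorem 3.3] then reached separable Banach spaces with ordinary lower semicontinuity, for maps with values in a class $\mathcal D(\mathbb X)$ of convex sets due to Michael [10].

Their argument runs as follows. If there is no solution, one replaces $K(x)$, at each fixed point $x$, by its intersection with $\{y:f(x,y)<0\}$. One checks that the modified map is still lower semicontinuous and, through a study of faces of intersections, that its values remain in $\mathcal D(\mathbb X)$. Michael's theorem [10, Theorem 3.1‴] provides a continuous selection, and Schauder's theorem yields a contradiction. Much of the work lies in the selection theorem. Its proof builds approximate selections, improves them successively to exact ones, produces a countable pointwise dense family of selections, and sums that family. The later developments [3,4,5] also rest on Michael's theorem or on modified versions of it.

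Our purpose is to prove the theorem of [2], at full strength, without constructing any selection. We cover $C$ by smaller and smaller balls and place one unknown point in each of them. A single continuous map pulls each point towards some of the points placed in later balls contained in its own. The first coordinate of any fixed point of this map solves the QEP. To our knowledge this construction is new. The theorem itself is not, and the fact that separability of the space can be dropped was already exploited in [3].

Some ingredients are borrowed. The separate treatment of fixed and non-fixed points of $K$ comes from [2,6]. Obtaining an inside point by summing a dense sequence is Michael's idea [10, Lemma 5.1]. The form of our map, a displacement with weights that vanish in the unwanted directions, goes back to Nash [12]. Averaging has also been used in place of successive approximations in selection theory [14,16], where selections are obtained as integrals.

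Section 2 contains one elementary lemma on convex series. Section 3 gives the proof and its consequences for fixed points and generalized games.

Throughout, $\mathbb X$ is a real Banach space and $C\subseteq\mathbb X$ is nonempty, compact and convex. We write $\operatorname{cl}$, $\operatorname{diam}$ and $\operatorname{dist}$ for closure, diameter and distance, with $\operatorname{dist}(\cdot,\emptyset)=+\infty$. For $K:C\rightrightarrows C$ we put $\operatorname{fix}K=\{x\in C:x\in K(x)\}$. The map $K$ is *lower semicontinuous* if

$$K^{-1}(B)=\{x\in C:K(x)\cap B\ne\emptyset\}$$

is open in $C$ whenever $B$ is open in $C$.

## 2. Inside points and averages in Banach spaces

A *face* of a convex set $D$ is a convex subset $S\subseteq D$ that contains $u,v\in D$ as soon as it contains $tu+(1-t)v$ for some $t\in(0,1)$.

**Definition 2.1** ([10]). A point of a closed convex set $D$ is an *inside point* if the only closed face of $D$ containing it is $D$. The set of these points is denoted by $I(D)$, and

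$$\mathcal D(\mathbb X)=\{E\subseteq\mathbb X: E\text{ is convex and }I(\operatorname{cl}E)\subseteq E\}.$$

We call $x$ an *average* of a nonempty, finite or countable family $(y_m)$ of points of $C$ if

$$x=\sum_m\lambda_my_m,\qquad\text{with all }\lambda_m>0\text{ and }\sum_m\lambda_m=1 .$$

Such a series converges absolutely, since $C$ is bounded. The following facts are of a kind familiar from the theory of convex series; see [9] and [10, Lemma 5.1].

**Lemma 2.1.** *Let $D\subseteq C$ be convex and let $x$ be an average of points $y_m\in D$.*

(i) *If $D$ is closed, then $x\in D$.*

(ii) *If $D$ is closed and the points $y_m$ are dense in $D$, then $x\in I(D)$.*

(iii) *If $D$ is open in $C$, then $x\in D$.*

**Proof.** (i) The normalized partial sums lie in $D$ and converge to $x$.

(ii) Let $S$ be a closed face of $D$ containing $x$, and fix an index $j$. Either $\lambda_j=1$ and $x=y_j$, or $x=\lambda_jy_j+(1-\lambda_j)u$, where $u$ is an average of the remaining points and so lies in $D$ by (i). In both cases $y_j\in S$. Density gives $S=D$.

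(iii) For a finite family this is convexity. Otherwise index the family by $1,2,\dots$ and put

$$v_N=\frac{\lambda_1y_1+\sum_{m>N}\lambda_my_m}{\lambda_1+\sum_{m>N}\lambda_m}.$$

Then $v_N\in C$ by (i), and $v_N\to y_1$. Hence $v_N\in D$ for large $N$, and $x$ is a convex combination of $v_N,y_2,\dots,y_N$. □

## 3. The existence result

The only result we quote is the following one [15].

**Theorem 3.1** (Schauder). *A continuous map of a nonempty compact convex subset of a Banach space into itself has a fixed point.*

The next statement is [2, Theorem 3.3], except that $\mathbb X$ need not be separable and $f(x,x)\ge0$ is required only on $\operatorname{fix}K$.

**Theorem 3.2.** *Let $C$ be a nonempty compact convex subset of a Banach space $\mathbb X$. Let $K:C\rightrightarrows C$ be lower semicontinuous with nonempty values in $\mathcal D(\mathbb X)$, and let $\operatorname{fix}K$ be closed. Suppose that $f:C\times C\to\mathbb R$ satisfies the following conditions:*

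(a) *for every $x\in\operatorname{fix}K$, we have $f(x,x)\ge0$ and the set $F(x)=\{y\in C:f(x,y)<0\}$ is convex;*

(b) *the set $\{(x,y)\in\operatorname{fix}K\times C:f(x,y)<0\}$ is open in $\operatorname{fix}K\times C$.*

*Then the QEP has a solution.*

**Proof.** *Step 1: the map.* For each integer $k\ge1$, cover $C$ by finitely many balls $\{y\in C:\|y-c\|<1/k\}$ with $c\in C$. List these covers one after another as $B_1,B_2,\dots$, and put $B_0=C$. The sets $B_n$ are convex and open in $C$, their diameters tend to $0$, and every point of $C$ lies in $B_n$ for infinitely many $n$. Write $m\succ n$ when $m>n$ and $B_m\subseteq B_n$. In particular, $m\succ0$ for every $m\ge1$.

By (b) and the closedness of $\operatorname{fix}K$, the set

$$A=\{(x,y)\in\operatorname{fix}K\times C:f(x,y)\ge0\}$$

is closed. Hence $O_m=(K^{-1}(B_m)\times C)\setminus A$ is open in $C\times C$ for each $m\ge1$, and the continuous function

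$$w_m=2^{-m}\min\{1,\operatorname{dist}(\,\cdot\,,(C\times C)\setminus O_m)\}$$

on $C\times C$ is positive exactly on $O_m$.

Consider the convex set $Z=\prod_{n\ge0}\operatorname{cl}B_n$ in the Banach space of bounded sequences in $\mathbb X$. Since $\operatorname{diam}B_n\to0$, the supremum norm induces the product topology on $Z$, so $Z$ is compact. Define $T=(T_n)_{n\ge0}$ on $Z$ by

$$T_n(z)=z_n+\sum_{m\succ n}w_m(z_0,z_m)\,(z_m-z_n).\tag{1}$$

The weights add up to at most $1$, so $T_n(z)\in\operatorname{cl}B_n$ by Lemma 2.1(i). Each series converges uniformly, so $T:Z\to Z$ is continuous. By Theorem 3.1, $T$ has a fixed point $z$. We show that $x=z_0$ solves the QEP.

Put

$$M=\{m\ge1:B_m\cap K(x)\ne\emptyset\},\qquad J=\{m\in M:(x,z_m)\notin A\}.$$

Thus $w_m(x,z_m)>0$ exactly when $m\in J$, and the equation $T_n(z)=z_n$ gives

$$z_n\text{ is an average of }(z_m)_{m\in J,\ m\succ n},\text{ provided this family is nonempty.}\tag{2}$$

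Moreover, each $y\in K(x)$ is the limit of $z_m$ along the indices $m$ with $y\in B_m$. Therefore

$$K(x)\subseteq\operatorname{cl}\{z_m:m\in M\}.\tag{3}$$

*Step 2: $x\in K(x)$.* Suppose not. Then $J=M$, by the definition of $A$. The family in (2) is nonempty for every $n\in M\cup\{0\}$. Indeed, pick $y\in K(x)\cap B_n$. As $B_n$ is open in $C$, every large enough $m$ with $y\in B_m$ satisfies $m\in M$ and $m\succ n$.

Fix $\varepsilon>0$ and consider the closed convex set

$$D_\varepsilon=\{y\in C:\operatorname{dist}(y,K(x))\le\varepsilon\}.$$

It contains $z_m$ for all large $m\in M$, because $\operatorname{dist}(z_m,K(x))\le\operatorname{diam}B_m$. If some $n\in M$ had $z_n\notin D_\varepsilon$, there would be a largest such $n$. By (2), $z_n$ would be an average of points of $D_\varepsilon$, against Lemma 2.1(i).

Since $\varepsilon$ is arbitrary, all the points $z_m$, $m\in M$, lie in $\operatorname{cl}K(x)$. They are dense there by (3), and $x$ is an average of them by (2) with $n=0$. Lemma 2.1(ii) now gives $x\in I(\operatorname{cl}K(x))\subseteq K(x)$, a contradiction.

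*Step 3: $f(x,y)\ge0$ for all $y\in K(x)$.* Since $x\in\operatorname{fix}K$, we have $J=\{m\in M:z_m\in F(x)\}$, and $F(x)$ is convex and open in $C$. If $J$ were nonempty, (2) with $n=0$ and Lemma 2.1(iii) would give $x\in F(x)$, against (a). So the closed set $C\setminus F(x)$ contains $z_m$ for every $m\in M$. By (3) it contains $K(x)$. □

The proof did not assume that $K$ has a fixed point. Hence the fixed point theorem [2, Corollary 3.1], which is an ingredient of the original argument, is here a consequence.

**Corollary 3.1.** *Let $C$ be a nonempty compact convex subset of a Banach space $\mathbb X$. If $K:C\rightrightarrows C$ is lower semicontinuous with nonempty values in $\mathcal D(\mathbb X)$, then $\operatorname{fix}K\neq\emptyset$.*

**Proof.** An empty $\operatorname{fix}K$ would be closed, and Theorem 3.2 with $f=0$ would produce a point in it. □

The application to generalized Nash equilibria [2, Theorem 3.4] follows as well. Player $i\in\{1,\dots,N\}$ has a nonempty compact convex strategy set $C_i$ in a Banach space $\mathbb X_i$. Put $C=\prod_iC_i$ and $C^{-i}=\prod_{j\ne i}C_j$, and write $x=(x^i,x^{-i})$. Each player has a cost $\theta_i:C\to\mathbb R$ and a constraint map $K_i:C^{-i}\rightrightarrows C_i$, and we set $K(x)=\prod_iK_i(x^{-i})$. An *equilibrium* is a point $x\in\operatorname{fix}K$ such that each $x^i$ minimizes $\theta_i(\cdot,x^{-i})$ over $K_i(x^{-i})$.

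**Corollary 3.2.** *In this setting, let each $K_i$ be lower semicontinuous with nonempty values in $\mathcal D(\mathbb X_i)$, and let $\operatorname{fix}K$ be closed. If each $\theta_i$ is continuous and $\theta_i(\cdot,x^{-i})$ is convex for every $x\in\operatorname{fix}K$, then an equilibrium exists.*

**Proof.** Following Nikaido and Isoda [13], take

$$f(x,y)=\sum_{i=1}^N\big[\theta_i(y^i,x^{-i})-\theta_i(x)\big],$$

which satisfies (a) and (b). The map $K$ has nonempty convex values. It is lower semicontinuous, because the lower inverse of a product of open sets is a finite intersection of open sets.

Beyond convexity, the proof of Theorem 3.2 uses $K(x)\in\mathcal D(\mathbb X)$ only in the last sentence of Step 2. There the $i$-th components of the points $z_m$, $m\in M$, are dense in $\operatorname{cl}K_i(x^{-i})$. Lemma 2.1(ii), applied in each factor, again gives $x\in K(x)$. So the QEP has a solution $x$. Testing it with $y=(y^i,x^{-i})$, where $y^i\in K_i(x^{-i})$, shows that $x$ is an equilibrium. □

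We close by comparing the two proofs of Theorem 3.2. Both use Schauder's theorem, and both use the observation in Lemma 2.1(ii), which in [2] is contained in Michael's theorem. The rest of that theorem is no longer needed: formula (1) and the largest-index argument of Step 2 replace the approximate selections, their successive improvement and the dense family of selections. Moreover, $K$ is never intersected with $F$ or pasted with another map. This removes the two verifications of lower semicontinuity in [2], together with the results on faces and intersections [2, Lemmas 2.1 and 2.2].

## References

[1] E. Blum, W. Oettli, From optimization and variational inequalities to equilibrium problems, Math. Student 63 (1994) 123–145.

[2] M. Castellani, M. Giuli, An existence result for quasiequilibrium problems in separable Banach spaces, J. Math. Anal. Appl. 425 (2015) 85–95.

[3] M. Castellani, M. Giuli, Existence of quasiequilibria in metric vector spaces, J. Math. Anal. Appl. 484 (2020) 123751.

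[4] M. Castellani, M. Giuli, A modified Michael's selection theorem with application to generalized Nash equilibrium problem, J. Optim. Theory Appl. 196 (2023) 199–211.

[5] M. Castellani, M. Giuli, M. Pappalardo, A Ky Fan minimax inequality for quasiequilibria on finite-dimensional spaces, J. Optim. Theory Appl. 179 (2018) 53–64; arXiv:1712.03583.

[6] P. Cubiotti, Existence of Nash equilibria for generalized games without upper semicontinuity, Internat. J. Game Theory 26 (1997) 267–273.

[7] P. Cubiotti, J.C. Yao, Nash equilibria of generalized games in normed spaces without upper semicontinuity, J. Global Optim. 46 (2010) 509–519.

[8] K. Fan, A minimax inequality and applications, in: O. Shisha (Ed.), Inequalities III, Academic Press, New York, 1972, pp. 103–113.

[9] G.J.O. Jameson, Convex series, Proc. Cambridge Philos. Soc. 72 (1972) 37–47.

[10] E. Michael, Continuous selections. I, Ann. of Math. 63 (1956) 361–382.

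[11] U. Mosco, Implicit variational problems and quasi variational inequalities, in: Lecture Notes in Math., vol. 543, Springer-Verlag, Berlin, 1976, pp. 83–156.

[12] J. Nash, Non-cooperative games, Ann. of Math. 54 (1951) 286–295.

[13] H. Nikaido, K. Isoda, Note on noncooperative convex games, Pacific J. Math. 5 (1955) 807–815.

[14] D. Repovš, P.V. Semenov, E.V. Ščepin, On zero-dimensional Milutin maps and Michael selection theorems, Topology Appl. 54 (1993) 77–83.

[15] J. Schauder, Der Fixpunktsatz in Funktionalräumen, Studia Math. 2 (1930) 171–180.

[16] P.V. Semenov, Continuous selections as parametrically defined integrals, Funktsional. Anal. i Prilozhen. 42 (2) (2008) 89–94.
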